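\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\FF{\mathcal{F}}
\def\EE{\mathcal{E}}
\def\RR{\mathcal{R}}
\def\NN{\mathcal{N}}
\def\AAA{\mathcal{A}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Classifying a noisy observation under boundary assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two training samples in $\R^d$, $d\geq2$, and the observation to be classified are all measured with an additive error of size $\sigma$. The noise-free densities are bounded but need not be continuous. On a cube, they satisfy a margin assumption and their Bayes set has a $\gamma$-H\"older boundary, $\gamma>1$. We study the minimax excess risk on an interior cube, a question raised by Loustau and Marteau. For Gaussian errors and the strong margin assumption, we determine it up to constants for all $\sigma$ below a fixed threshold. It is not monotone in $\sigma$. It starts at the noise-free rate $n^{-\gamma/(\gamma+d-1)}$, grows like $\sigma$ until $\sigma=n^{-1/d}$, and then decays like $\log^{d/2}(e+n\sigma^d)/(n\sigma^{d-1})$. The first two regimes hold for every error density with a finite mean. For Gaussian errors and a finite margin parameter $\alpha$, further regimes appear. Our upper bound is then sharp up to logarithms if $2\alpha(\min(\gamma,2)-1)>d$, and also if $\gamma\leq2$, $\sigma$ decays polynomially and $\alpha$ avoids a discrete set. The main step converts the assumptions on the noise-free densities into a margin property of the observed ones.
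\end{abstract}

\section{Introduction}

Let $f$ and $g$ be two unknown densities on $\R^d$, $d\geq 2$. We observe two samples
\begin{equation}\label{eq:model}
Z_i^{(1)}=X_i^{(1)}+\sigma\xi_i^{(1)},\qquad Z_i^{(2)}=X_i^{(2)}+\sigma\xi_i^{(2)},\qquad i=1,\dots,n.
\end{equation}
The $X_i^{(1)}$ have density $f$, the $X_i^{(2)}$ have density $g$, the errors $\xi_i^{(j)}$ have density $\eta$, and all these variables are independent. The noise level $\sigma\in[0,1]$ is known and may depend on $n$. A new individual is measured with the same device. We see $Z=X+\sigma\xi$ and must decide whether $X$ was drawn from $f$ or from $g$.\\

For $\sigma=0$, Mammen and Tsybakov \cite{MT} showed that a margin assumption and a smooth boundary for the set $\{f\geq g\}$ can give rates faster than $n^{-1/2}$. See \cite{MN} for general empirical risk minimization (ERM) and \cite{AT} for plug-in rules.\\

For $\sigma>0$, Loustau and Marteau studied the \emph{inverse} problem, in which the training data are noisy but the new observation is exact. They worked under smoothness of $f-g$ in \cite{LM15} and under boundary assumptions in \cite{LM13}. The conclusion of \cite{LM13} asks about the \emph{direct} problem considered here: how well ordinary ERM performs on noisy data, and what the best rule for a noisy $Z$ is. It identifies the obstacle, which is to relate the margin assumption to the noise, and describes this as a challenging open problem. Indeed, the results of \cite{MT,AT} need hypotheses on the observed densities, while the model makes hypotheses on $f$ and $g$. Convolution moves the boundary and can create new cancellations between the two classes.

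Two other lines of work are close. Gaussian mixtures can be estimated at the squared $L^2$ rate $(\log n)^{d/2}/n$ \cite{Ibr,Kim,KG}. Without a margin property, this gives a classification rate of about $n^{-1/2}$ only. Perturbations of the test point, random \cite{XSC} or adversarial \cite{ZPY}, have been studied for H\"older regression functions. There the benchmark is the noise-free Bayes risk, so the minimax risk increases with the perturbation.\\

We work with the class of densities of \cite{LM13}, with boundary regularity $\gamma>1$, and we measure the risk on a cube interior to the one where the assumptions hold. For Gaussian errors and the strong margin assumption, we prove that the minimax excess risk has the exact order
\begin{equation}\label{eq:main}
\begin{cases}
n^{-\gamma/(\gamma+d-1)}, & 0\leq\sigma\leq n^{-\gamma/(\gamma+d-1)},\\[1mm]
\sigma, & n^{-\gamma/(\gamma+d-1)}\leq\sigma\leq n^{-1/d},\\[1mm]
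\dfrac{\log^{d/2}(e+n\sigma^d)}{n\sigma^{d-1}}, & n^{-1/d}\leq\sigma\leq\sigma_0,
\end{cases}
\end{equation}
where $\sigma_0>0$ depends only on the class. Two consequences stand out.
\begin{itemize}
\item An error as small as the typical distance $n^{-1/d}$ between sample points cancels all the benefit of a smooth boundary. The rate is then $n^{-1/d}$. This holds for every margin parameter, every $\gamma>1$ and every error density with a finite mean.
\item A fixed Gaussian error $0<\sigma\leq\sigma_0$ gives the rate $(\log n)^{d/2}/n$. This is faster than the noise-free rate, however large $\gamma$ is.
\end{itemize}
For Gaussian errors and a finite margin parameter, we obtain an explicit formula with further regimes. It is an upper bound for all $n^{-1/d}\leq\sigma\leq\sigma_0$, and it is sharp up to logarithms under any one of three conditions listed in Theorem \ref{thm:lower}. The upper bound rests on Theorem \ref{thm:margin}, which gives, for Gaussian errors, the relation between margin and noise asked for in \cite{LM13}.\\

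Section \ref{s:model} gives the setting and the classifiers. Sections \ref{s:lower} and \ref{s:upper} state the lower and upper bounds, and Section \ref{s:conclusion} lists what they leave unsettled. Section \ref{s:pre} isolates the statistical tools, Section \ref{s:proofs} proves the theorems, and Section \ref{s:app} contains the auxiliary proofs.

\section{Classifiers for a noisy observation}\label{s:model}

\subsection{Model}

Let $K=[0,1]^d$ and $W=[1/4,3/4]^d$, and let $Q$ be the Lebesgue measure. We write $x=(x',x_d)$ and
$$h=f-g,\qquad u(z)=\E\, h(z-\sigma\xi).$$
Thus $u$ is the difference of the two observed densities. A classifier is a set $G\subset W$, on which we predict the first label. For a noisy observation, the best classifier is $G_\sigma=\{z\in W:u(z)\geq0\}$. Up to a factor $1/2$, the excess risk of $G$ is
$$\EE(G)=\int_{G_\sigma}u-\int_G u=\int_{G\Delta G_\sigma}|u|.$$

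\textsc{Remark 1.} As in \cite{LM13}, the structural assumptions are made on $K$ only. Near $\partial K$, the function $u$ depends strongly on the values of $h$ outside $K$. This is why the risk is measured on $W$.

\subsection{Assumptions}

Let $\Sigma(\gamma,L)$ be the set of functions $b:[0,1]^{d-1}\to[0,1]$ such that $|b(y)-p_{b,x}(y)|\leq L|x-y|^\gamma$ for all $x,y$. Here $p_{b,x}$ is the Taylor polynomial of $b$ at $x$ of the largest order less than $\gamma$. Put $G_b=\{x\in K:x_d\leq b(x')\}$.\\

\noindent\textbf{Regularity Assumption.} $\{x\in K:h(x)\geq0\}=G_{b^\star}$ for some $b^\star\in\Sigma(\gamma,L)$.\\

\noindent\textbf{Margin Assumption.} For $0<t<t_0$, we have $Q\{x\in K:|h(x)|\leq t\}\leq c_2t^\alpha$. For $\alpha=\infty$ (strong margin), this measure is zero.\\

The class $\FF(\alpha,\gamma)$ consists of the pairs of densities bounded by $c_1$ that satisfy both assumptions. Throughout, $\gamma>1$, $\alpha\in(0,\infty]$ and $L,c_2>0$. We take $c_1\geq1$ and $0<t_0\leq1/32$, so that the class contains our test densities. The minimax risk is
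$$\RR_n(\sigma)=\inf_{\hat G}\sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,\EE(\hat G).$$

\noindent\textbf{Noise Assumption.} $\E|\xi|<\infty$. By \emph{Gaussian errors} we mean $\xi\sim N(0,I_d)$, and then $\phi_\sigma$ is the density of $\sigma\xi$.\\

Unless stated otherwise, the positive constants $c,C,\sigma_0,n_0$ depend only on $d$, $\eta$ and the parameters of the class, and $n\geq n_0$. Set
$$\rho=\frac{d-1}{\gamma},\qquad s=(\gamma\wedge2)-1,\qquad \theta=\frac{\alpha}{1+\alpha},\qquad \delta_\alpha=n^{-1/(1+\rho+2/\alpha)},$$
with $1/\infty=0$, and $\theta=1$ if $\alpha=\infty$. Functions of $\Sigma(\gamma,L)$ are $C$-Lipschitz and satisfy
\begin{equation}\label{eq:flat}
|b(y)-b(x)-\nabla b(x)\cdot(y-x)|\leq C|y-x|^{1+s}.
\end{equation}
For $0<w\leq2$, fix a $w$-net $\NN(w)\subset\Sigma(\gamma,L)$ for the sup norm with $\log|\NN(w)|\leq Cw^{-\rho}$ \cite[Theorem 2.7.1]{vdVW}.

For $\sigma\geq n^{-1/d}$, we also use
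$$N=n\sigma^d,\qquad \eps=\left(\frac{\log^{d/2}(e+N)}{N}\right)^{1/2},\qquad
\Lambda=\begin{cases}\log(1/\sigma),&\alpha<\infty,\\ 1,&\alpha=\infty.\end{cases}$$
Here $N$ is the order of the number of observations in a cube of side $\sigma$. For Gaussian errors, $\eps$ is the accuracy with which we estimate $u$ at a point. Note that $\eps\leq C$.

\subsection{The classifiers}

For $H\subset W$, let $U_n(H)=n^{-1}\sum_{i}[\1_H(Z_i^{(1)})-\1_H(Z_i^{(2)})]$. Maximizing $U_n$ is the same as minimizing the empirical risk.

The \emph{ordinary ERM} $\hat G^{\rm erm}$ maximizes $U_n(G_b\cap W)$ over $b\in\NN(\delta_\infty)$. It ignores the noise.

The other two rules are for Gaussian errors. Let $\mathcal K$ be a real Schwartz function whose Fourier transform is compactly supported and equals $1$ on the unit ball. With $\lambda=\sigma/\sqrt{2\log(e+N)}$, set
$$\hat u(z)=\frac1{n\lambda^d}\sum_{i=1}^n\left[\mathcal K\Big(\frac{z-Z_i^{(1)}}\lambda\Big)-\mathcal K\Big(\frac{z-Z_i^{(2)}}\lambda\Big)\right].$$
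The \emph{plug-in rule} is $\{z\in W:\hat u(z)\geq0\}$.

The \emph{two-step rule} trusts $\hat u$ only near a candidate boundary. Let $r=C_0\sigma\Lambda$, with $C_0$ from Theorem \ref{thm:margin}. Compute $\hat u$ on the first half of each sample and put
\begin{equation}\label{eq:Hb}
H_b=\{z\in W:z_d<b(z')-2r\}\cup\{z\in W:|z_d-b(z')|\leq2r,\ \hat u(z)\geq0\}.
\end{equation}
Then maximize $U_n(H_b)$ over $b\in\NN(r)$, using the second halves.

We define $\hat G^{\rm gau}$ to be the two-step rule if $\alpha<\infty$ and $\eps^\alpha>\sigma$, or if $\alpha=\infty$ and $N\leq\sigma^{-(d-1-\rho)}$. Otherwise it is the plug-in rule.

\section{Lower bounds}\label{s:lower}

Let $\psi_n=\delta_\alpha^{1+1/\alpha}\vee\delta_\infty$. The first term is the rate $n^{-(\alpha+1)/(2+\alpha+\rho\alpha)}$ of \cite{MT}. The second one is larger only if $\gamma<d-1$.

For $\alpha<\infty$, let
$$\AAA=\left\{(k,v):\ k\geq1\text{ odd},\ \ \sigma^d\leq v\leq\sigma\wedge\sigma^{\alpha s(k-1)}\right\},$$
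and for $\alpha=\infty$ let $\AAA=\{(1,\sigma)\}$. Only finitely many $k$ occur. Define
\begin{equation}\label{eq:M}
M(\zeta)=\max_{(k,v)\in\AAA}v\left(1\wedge\frac{\zeta}{v^{1/\alpha}}\right)^{1/k},\qquad
\Psi_n=\eps M(\eps)+\delta_\alpha^{1+1/\alpha}\,\1_{\{\sigma\leq\delta_\alpha\}}.
\end{equation}

\begin{thm}\label{thm:lower}
(a) For every error density with $\E|\xi|<\infty$ and every $0\leq\sigma\leq n^{-1/d}$,
$$\RR_n(\sigma)\geq c(\psi_n+\sigma).$$
(b) For Gaussian errors and $n^{-1/d}\leq\sigma\leq\sigma_0$,
$$\RR_n(\sigma)\geq c\Lambda^{-C}\Psi_n$$
under any one of the following conditions:
\begin{itemize}
\item[(L1)] $2\alpha s>d$, which includes $\alpha=\infty$;
\item[(L2)] $\eps\geq\sigma^{2s}$, which holds whenever $\sigma\leq n^{-1/(d+4s)}$;
\item[(L3)] $\gamma\leq2$, the number $d/(2\alpha s)$ is not an integer, and $\sigma\leq n^{-a_0}$ for some fixed $a_0>0$, on which the constants may then depend.
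\end{itemize}
\end{thm}

\textsc{Remark 2.} The term $\sigma$ in (a) and the bound (b) for $\alpha=\infty$ are obtained with one flat, known boundary. The difficulty comes from the unknown size of $f-g$ on each side. It has no effect on the noise-free Bayes set, but it displaces $\partial G_\sigma$ by an amount of order $\sigma$, in a way that changes from one cell of side $\sigma$ to the next.\\

\textsc{Remark 3.} A pair $(k,v)$ describes a region of volume about $v$ in which $|h|$ is typically $v^{1/\alpha}$ and $u$ vanishes to order $k$ along a surface. A flat boundary only produces $k=1$. A wrinkled boundary mixes the two classes in a thin layer, and this layer can cancel the first derivatives of $u$.

\section{Upper bounds}\label{s:upper}

\subsection{A preliminary result: the margin of the observed densities}

For $r=C_0\sigma\Lambda$, let
$$B=\{z\in W:|z_d-b^\star(z')|\leq r\},\qquad B^+=\{z\in W:|z_d-b^\star(z')|\leq 3r\}.$$

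\begin{thm}\label{thm:margin}
Let the errors be Gaussian. There are $C_0\geq1$ and $\sigma_0>0$ such that the following holds for all $0<\sigma\leq\sigma_0$, $(f,g)\in\FF(\alpha,\gamma)$ and $\zeta>0$.
\begin{itemize}
\item[(i)] On $W\setminus B$, the function $u$ has the sign of $b^\star(z')-z_d$, and $|u|\geq c\sigma^{d/\alpha}$. If $\alpha<\infty$, then also $Q\{z\in W\setminus B:|u(z)|\leq\zeta\}\leq C\zeta^\alpha$.
\item[(ii)] $Q\{z\in B^+:|u(z)|\leq\zeta\}\leq C\Lambda^3M(\zeta)$.
\end{itemize}
\end{thm}

\textsc{Remark 4.} Let $k_\star$ be the largest odd integer with $k_\star\leq1+d/(\alpha s)$. For fixed $0<\sigma\leq\sigma_0$, the observed densities satisfy the margin assumption on $W$ with parameter $1/k_\star$. This parameter equals $1$ under (L1). In dimension one, Gaussian convolution is known not to increase the number of sign changes \cite{Karlin}. Our proof uses the same exponential structure, along the normal to the boundary, and quantifies the error due to curvature.

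\subsection{Rates of convergence}

\begin{thm}\label{thm:upper}
The following bounds are uniform over $\FF(\alpha,\gamma)$.

(a) For every error density with $\E|\xi|<\infty$ and every $\sigma\in[0,1]$,
$$\E\,\EE(\hat G^{\rm erm})\leq C(\psi_n+\sigma).$$
If $\gamma=d-1$ and $\alpha<\infty$, replace $\psi_n$ by $\psi_n\log n$.

(b) For Gaussian errors and $n^{-1/d}\leq\sigma\leq\sigma_0$,
$$\E\,\EE(\hat G^{\rm gau})\leq C\Lambda^C\Psi_n.$$
\end{thm}

For $\alpha=\infty$ we have $\Lambda=1$ and $\Psi_n\asymp\sigma\eps^2$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give the following.

\begin{cor}\label{cor}
(a) For Gaussian errors and $\alpha=\infty$, $\RR_n(\sigma)$ has the order \eqref{eq:main}, uniformly in $\sigma\in[0,\sigma_0]$.

(b) For every $\alpha$ and every error density with a finite mean, ordinary ERM is rate optimal for $\sigma\leq n^{-1/d}$, up to the logarithm in Theorem \ref{thm:upper}(a). Moreover $\RR_n(n^{-1/d})\asymp n^{-1/d}$.

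(c) For Gaussian errors, $2\alpha s>d$ and fixed $0<\sigma\leq\sigma_0$, we have $\RR_n(\sigma)\asymp(\log n)^{d/2}/n$, with constants depending on $\sigma$.
\end{cor}

\textsc{Remark 5.} Take Gaussian errors, $d=2$, $\gamma=\alpha=3/2$, and $\sigma\leq n^{-a_0}$ with $a_0$ small. Then (L3) holds. As $\sigma$ increases, the minimax rate is, up to logarithms,
$$n^{-5/9},\qquad\sigma,\qquad n^{-1/2},\qquad n^{-1}\sigma^{-5/3},\qquad n^{-2/3}\sigma^{-1/6},$$
with transitions at $\sigma=n^{-5/9}$, $n^{-1/2}$, $n^{-3/10}$ and $n^{-2/9}$. The last regime comes from $k=3$.\\

\textsc{Remark 6.} For $\gamma\leq2$, the threshold $2\alpha s=d$ is sharp. Let $\sigma=n^{-a_0}$ with $a_0$ small. Above the threshold the rate is $n^{-1+O(a_0)}$. Below it, the pair $(3,\sigma^d)$ belongs to $\AAA$, and under (L3) the rate is no faster than $n^{-2/3-O(a_0)}$.\\

Fast rates persist at fixed noise levels above $\sigma_0$, but their exponent is not determined by $\alpha$ and $\gamma$.

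\begin{thm}\label{thm:fixed}
Let the errors be Gaussian, fix $\sigma\in(0,1]$, and put $\kappa_n=(\log n)^{d/2}/n$. Constants may depend on $\sigma$ and $k$.

(a) For every class $\FF(\alpha,\gamma)$, there is an integer $k\geq1$ such that $\RR_n(\sigma)\leq C\kappa_n^{(k+1)/(2k)}$.

(b) For every odd $k$, if $t_0$ is small enough in terms of $d,k,\sigma$, then $\RR_n(\sigma)\geq c\kappa_n^{(k+1)/(2k)}$, even for $\alpha=\infty$.
\end{thm}

Part (b) shows that the threshold $\sigma_0$ in Corollary \ref{cor} has to depend on the constants of the class.

\section{Conclusion}\label{s:conclusion}

\begin{description}
\item[Comparison with \cite{MT}] Under the strong margin assumption, the noise-free rate survives for $\sigma\lesssim n^{-\gamma/(\gamma+d-1)}$. For larger Gaussian errors, up to $\sigma_0$, the regularity $\gamma$ disappears from the rate. It is then used only to locate the boundary roughly and to keep $u$ from degenerating.
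\item[Cases where the bounds may not match] For $2\alpha s\leq d$ and $\eps<\sigma^{2s}$, optimality is proved only under (L3). This leaves out $\gamma>2$, the critical values of $\alpha$, and noise levels that do not decay polynomially. We do not claim that Theorem \ref{thm:upper}(b) is sharp there.
\item[Other errors and adaptation] For $\sigma>n^{-1/d}$, our optimality results are specific to Gaussian errors. The classifier $\hat G^{\rm gau}$ uses $\sigma$ and the parameters of the class, and we have not studied their data-driven choice.
\end{description}

\section{Preliminaries to the proofs}\label{s:pre}

Both propositions below are proved in Section \ref{s:app}. The first is a version of the usual localized bound for ERM \cite{MT,MN}.

\begin{prop}\label{prop:erm}
Let $\delta_\infty\leq w\leq1$. Let $H_b$, $b\in\Sigma(\gamma,L)$, be non-random subsets of $W$ with $Q(H_b\Delta H_{b'})\leq2\|b-b'\|_\infty$. Suppose that $b^\circ\in\NN(w)$ and $E_0\geq\EE(H_{b^\circ})$ satisfy
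\begin{equation}\label{eq:bern}
Q(H_b\Delta H_{b^\circ})\leq C\{w+(\EE(H_b)+E_0)^\theta\}\quad\text{for all }b\in\NN(w).
\end{equation}
Put $w_j=2^jw$, and let $J$ be the least $j\geq0$ with $w_j\geq\delta_\alpha$. If $\hat b$ maximizes $U_n(H_b)$ over $\NN(w)$, then
$$\E\,\EE(H_{\hat b})\leq C(E_0+\Gamma(w)),\qquad\text{where}\quad \Gamma(w)=\sum_{j=0}^J\sqrt{w_j^{1-\rho}/n}.$$
The same holds if only half of each sample is used.
\end{prop}

For the lower bounds, let $\tau=1/16$, $x_*=(1/2,\dots,1/2)$ and $e_1=(1,0,\dots,0)$. Fix a density $p$ that equals $1/4$ on $K\cup(K+2e_1)$ and satisfies $c(1+|x|)^{-d-1}\leq p\leq1/4$. We always take $g=p$. For a function $h$ on $K$ with $|h|\leq2\tau$, extended by zero, put $h^\circ=h-h(\cdot-2e_1)$. Then $p+h^\circ$ is a density between $p/2$ and $3p/2$.

We use Assouad's lemma \cite[Chapter 2]{Tsy} in the following form. Let $(f_\omega,p)\in\FF(\alpha,\gamma)$ be indexed by sign vectors $\omega$, with observed differences $u_\omega$. Suppose that there are disjoint sets $B_j\subset W$ with $\omega_ju_\omega\geq a$ on $B_j$. Suppose also that changing one sign changes the law of $Z_1^{(1)}$ by at most $C/n$ in $\chi^2$ divergence. Then
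\begin{equation}\label{eq:assouad}
\RR_n(\sigma)\geq c\,a\sum_jQ(B_j).
\end{equation}
Indeed, the affinity of two neighbouring product laws is at least $e^{-C}/2$, and a point of $B_j$ is misclassified under one of them, at cost at least $a$. When $f_\omega=p+h_\omega^\circ$, the divergence is at most $C\int_K(h_\omega-h_{\omega'})^2$, since adding noise can only decrease it.

The second proposition says that $G_\sigma$ cannot be recovered where $|u|$ is below the estimation error. Its logarithm has the same origin as in \cite{Kim,KG}.

\begin{prop}\label{prop:pert}
Let the errors be Gaussian, $n^{-1/d}\leq\sigma\leq1$ and $\tau N^{-1/2}\leq t\leq\tau$. Put
$$a=c_*\left(\frac{\log^{d/2}(e+t^2N)}{N}\right)^{1/2},$$
where $c_*>0$ is a small constant, chosen in particular so that $a\leq t$. Let $h_0$ satisfy $\int h_0=0$ and $|h_0|\leq p/2$. Suppose that $(p+h_0+\pi,p)\in\FF(\alpha,\gamma)$ whenever $\int\pi=0$ and $|\pi|\leq tp$. If $S\subset W$ is an axis-parallel box centred at $x_*$ on which $|h_0*\phi_\sigma|\leq a/4$, then $\RR_n(\sigma)\geq c\,a\,Q(S)$.
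\end{prop}

\section{Proofs}\label{s:proofs}

We decrease $\sigma_0$ finitely many times without further mention. Note that $\FF(\infty,\gamma)\subset\FF(\alpha,\gamma)$.

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{An unknown boundary}

Let $\delta=\delta_\alpha$. We show that, for a small constant $c_3$ and any error density,
\begin{equation}\label{eq:lowMT}
\P(\sigma|\xi|>c_3\delta)\leq c_3\delta^{1/\alpha}\quad\Longrightarrow\quad\RR_n(\sigma)\geq c\,\delta^{1+1/\alpha}.
\end{equation}
The construction is adapted from \cite{MT}. Split $[1/4,3/4]^{d-1}$ into equal cubes $I_j$ of side $\asymp\delta^{1/\gamma}$. Let $\beta_j$ be rescaled copies of a smooth bump, supported in $I_j$, with $0\leq\beta_j\leq c_0\delta$ and $\beta_j=c_0\delta$ on the concentric cube $I_j'$ of half the side. For small $c_0$, the functions $b_\omega=1/2+\sum_{\omega_j=1}\beta_j$ lie in $\Sigma(\gamma,L)$.

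Let $h_\omega$ have the sign of $b_\omega(x')-x_d$. Its modulus is $t=\tau\delta^{1/\alpha}$ on the strip $1/2\leq x_d\leq1/2+c_0\delta$, and $\tau$ on the rest of $K$. The margin assumption holds if $\alpha=\infty$, or if $c_0\leq c_2\tau^\alpha$. For neighbouring signs, $\int_K(h_\omega-h_{\omega'})^2\leq Ct^2\delta^{1+\rho}\leq C/n$.

On $I_j'\times(1/2,1/2+c_0\delta)$ we have $h_\omega=\omega_jt$. Let $B_j$ be the concentric box of half the size. For small $c_3$, its distance to the complement of the larger box is at least $c_3\delta$. Hence $\omega_ju_\omega\geq t-2\tau c_3\delta^{1/\alpha}\geq t/2$ on $B_j$. Since $\sum_jQ(B_j)\asymp\delta$, \eqref{eq:assouad} proves \eqref{eq:lowMT}.

\subsubsection{A known boundary, and the proof of (a)}

Let $0<\sigma\leq n^{-1/d}$, and fix $R$ with $\P(|\xi|>R)\leq1/32$. Place $\asymp\sigma^{1-d}$ disjoint cubes $D_j\subset W$ of side $4R\sigma$, centred on the hyperplane $x_d=1/2$. On $K$, set
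$$h_\omega=\tau\sgn(1/2-x_d)+\frac\tau2\sum_j\omega_j\1_{D_j},$$
with $\sgn0=1$. These functions give elements of $\FF(\infty,\gamma)$, and neighbours have divergence at most $C\sigma^d\leq C/n$.

Let $z$ lie in the concentric cube of half the side in $D_j$, and put $y=(z_d-1/2)/\sigma$. Then
$$\left|u_\omega(z)-\tau\,\E\sgn(\xi_d-y)-\omega_j\tau/2\right|\leq3\tau/32.$$
The law of $\xi_d$ is continuous. So $|\E\sgn(\xi_d-y)|\leq1/4$ on an interval of positive length, which is contained in $[-R,R]$. Consequently $\omega_ju_\omega\geq\tau/8$ on a fixed subset of $D_j$ of volume $c\sigma^d$. By \eqref{eq:assouad}, $\RR_n(\sigma)\geq c\sigma$.

If $\sigma\leq c\delta_\alpha^{1+1/\alpha}$ with $c$ small, Markov's inequality gives the hypothesis of \eqref{eq:lowMT}. Otherwise the bound $c\sigma$ already implies its conclusion. Applying this to $\alpha$ and to $\infty$ proves (a).

\subsubsection{Gaussian errors and strong margin}

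Apply Proposition \ref{prop:pert} with $t=\tau$ and $h_0=h^\circ$, where $h=\tau\sgn(1/2-x_d)$ on $K$. The perturbations satisfy $|\pi|\leq\tau/4$, so they preserve the sign and the strong margin. By symmetry, $u_0=h_0*\phi_\sigma$ vanishes on $z_d=1/2$. Hence $|u_0(z)|\leq C|z_d-1/2|/\sigma$, and we may take $S=\{z\in W:|z_d-1/2|\leq ca\sigma\}$. Since $a\asymp\eps$, we get $\RR_n(\sigma)\geq c\sigma\eps^2$. This is (b) for $\alpha=\infty$.

\subsubsection{Gaussian errors and finite margin: construction}

Fix $(k,v)\in\AAA$, and assume (L3) if $k\geq3$. We use the coordinates $y=(x-x_*)/\sigma$, for $z$ as well as for $x$. Put
$$A=\begin{cases}0,&k=1,\\ (L/2)\,\sigma^{s}\Lambda^{-\gamma},&k\geq3,\end{cases}\qquad b(x')=\frac12+\sigma A\cos(\Lambda y_1).$$
For $k\geq3$, the first order Taylor remainder of $b$ between $x'$ and $\tilde x'$ is at most $2\sigma A(\Lambda|x'-\tilde x'|/\sigma)^\gamma$. Thus $b\in\Sigma(\gamma,L)$.

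Let $t_1=C_1(v\Lambda^d)^{1/\alpha}$ and $t=t_1\vee\tau N^{-1/2}\leq\tau$, where $C_1\geq1$ is large. For $k\geq3$, assume for now that
\begin{equation}\label{eq:small}
t\leq c_4A^{k-1},
\end{equation}
where $c_4$ is small. With $a$ as in Proposition \ref{prop:pert}, we will prove
\begin{equation}\label{eq:claim}
\RR_n(\sigma)\geq c\,a\,v\,(a/t)^{1/k}.
\end{equation}

\emph{The profile.} For $k=1$, let $H(y)=t\sgn(-y_d)$. For $k\geq3$, let $m(y_d)$ be the average of $\sgn(A\cos\Lambda y_1-y_d)$ over a period in $y_1$. This is an odd function. For odd $i,j\leq k-2$, fix bounded odd functions $q_j$, supported in $[-1/2,1/2]$, with $\int q_j(y)y^i\,dy=\1_{\{i=j\}}$. Define, for $y\in\R$,
$$q(y)=-te^{y^2/2}\sum_{j\leq k-2,\ j\text{ odd}}m_jA^{-j-1}q_j(y/A),\qquad m_j=\int m(y)y^je^{-y^2/2}dy.$$
Then $|q|\leq CtA^{1-k}$, and $\bar H=tm+q$ satisfies
\begin{equation}\label{eq:mom}
\int\bar H(y)y^je^{-y^2/2}dy=0\ \ (0\leq j<k),\qquad\int|\bar H(y)||y|^ke^{|y|-y^2/2}dy\leq Ct.
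\end{equation}
The even moments vanish by symmetry. The last bound holds because $q$ is supported in $[-A/2,A/2]$.

For $|y_d|\leq A/2$, each sign of $A\cos\Lambda y_1-y_d$ occupies at least a third of a period. Start from $t\sgn(A\cos\Lambda y_1-y_d)$. At height $y_d$, add a constant of modulus at most $3|q(y_d)|$ on the part of the period that has the sign of $q(y_d)$, so that the average becomes $\bar H(y_d)$. This gives a function $H(y)$ of $y_1$ and $y_d$, periodic in $y_1$, with the sign of $b(x')-x_d$. By \eqref{eq:small}, $t\leq|H|\leq2\tau$.

\emph{Localization.} Let $l=(v/\sigma)^{1/(d-1)}/8\in[\sigma/8,1/8]$ and $S_0=x_*+[-l,l]^{d-1}\times[-\sigma,\sigma]$. Let $D$ be the $\sigma\Lambda$-neighbourhood of $S_0$ in the sup norm. Then $Q(S_0)\asymp v$ and $Q(D)\leq Cv\Lambda^d$. Put $h=H$ on $D$ and $h=\tau\sgn(b(x')-x_d)$ on $K\setminus D$, and let $h_0=h^\circ$.

If $|\pi|\leq tp$, then $h+\pi$ has the sign of $h$ on $K$. Its modulus is at least $3t/4$ on $D$, and exceeds $t_0$ on $K\setminus D$. For large $C_1$ we have $Q(D)\leq c_2(3t/4)^\alpha$, so the margin assumption holds. Thus $h_0$ is admissible in Proposition \ref{prop:pert}.

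\emph{The size of $u_0=h_0*\phi_\sigma$ on $S_0$.} If $k=1$, then $u_0$ vanishes for $y_d=0$ by symmetry. Its derivative in $y_d$ is at most $C(t+e^{-c\Lambda^2})\leq Ct$, because $t\geq\sigma^{d/\alpha}$. So $|u_0|\leq Ct|y_d|$.

If $k\geq3$, replacing $h_0$ by $H$ on all of $\R^d$ changes $u_0$ on $S_0$ by $O(e^{-c\Lambda^2})$. Replacing $H$ by $\bar H$ costs $O(e^{-\Lambda^2/2})$, since the Gaussian convolution multiplies the $j$-th harmonic in $y_1$ by $e^{-j^2\Lambda^2/2}$. Finally, the convolution of $\bar H$ with the standard normal density is
$$(2\pi)^{-1/2}e^{-y_d^2/2}\int\bar H(y)e^{-y^2/2}e^{yy_d}\,dy.$$
By \eqref{eq:mom} and Taylor's formula, this is at most $Ct|y_d|^k$ in modulus for $|y_d|\leq1$. Under (L3), the errors $O(e^{-c\Lambda^2})$ are smaller than $c_*n^{-1/2}/8\leq a/8$.

In both cases $|u_0|\leq a/4$ on $S=\{z\in S_0:|y_d|\leq c(a/t)^{1/k}\}$. Proposition \ref{prop:pert} gives \eqref{eq:claim}.

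\subsubsection{End of the proof of (b)}

Since $t\geq\sigma^{d/\alpha}$, we have $\log(e+N)\leq C\Lambda\log(e+t^2N)$. Hence $a\geq c\Lambda^{-C}\eps$ and $a/t\geq c\Lambda^{-C}(1\wedge\eps v^{-1/\alpha})$. So \eqref{eq:claim} reads
\begin{equation}\label{eq:term}
\RR_n(\sigma)\geq c\Lambda^{-C}\eps\,v\,(1\wedge\eps v^{-1/\alpha})^{1/k}.
\end{equation}
This is now proved for all pairs with $k=1$. It follows for every pair with $\eps\geq v^{1/\alpha}$, because the right side is then the same as for $(1,v)$. Under (L1) or (L2), there are no other pairs.

Assume (L3), and let $k\geq3$. Since $d/(2\alpha s)$ is not an integer, we have the strict inequality $\alpha s(k-1)<d$. Replacing $v$ by $\sigma^d\vee v\Lambda^{-C}$ costs only a power of $\Lambda$ in \eqref{eq:term}, and for large $C$ it ensures $t_1\leq c_4A^{k-1}$. If $t=t_1$, then \eqref{eq:small} holds. If not, then $\eps\geq v^{1/\alpha}$, a case already treated. Thus $\RR_n(\sigma)\geq c\Lambda^{-C}\eps M(\eps)$ under each of the three conditions.

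It remains to treat the second term of $\Psi_n$. If $\sigma\Lambda\leq\delta_\alpha$, the hypothesis of \eqref{eq:lowMT} holds, because $Ce^{-c\Lambda^2}\leq c_3\sigma^{1/\alpha}$. If $\sigma\leq\delta_\alpha<\sigma\Lambda$, then $1+\rho<d$ gives
$$\eps\geq(n\delta_\alpha^{1+\rho})^{-1/2}=\delta_\alpha^{1/\alpha}\geq\sigma^{1/\alpha}.$$
In this case $\eps M(\eps)=\eps\sigma\geq\delta_\alpha^{1+1/\alpha}/\Lambda$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:margin}}

Tile $\R^d$ by cubes of side $\sigma$, and keep those that meet $W$. They lie in $[1/8,7/8]^d$. For such a cube $P$, let $t(P)\leq c_1$ be a median of $|h|$ on $P$. For $\alpha<\infty$, the margin assumption extends to all $t>0$ with a larger constant, and gives
\begin{equation}\label{eq:count}
\sum_{P:\,t(P)\leq t}Q(P)\leq Ct^\alpha.
\end{equation}
In particular $t(P)\geq c\sigma^{d/\alpha}$. This last bound also holds for $\alpha=\infty$.

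\subsubsection{Away from the boundary}

Let $z\in P\cap W\setminus B$. Since $b^\star$ is Lipschitz, the ball of radius $cr$ around $z$ lies in $K$, on one side of the graph of $b^\star$. Also $\phi_\sigma(z-x)\geq c\sigma^{-d}$ for $x\in P$. Therefore
$$\sgn(b^\star(z')-z_d)\,u(z)\geq(|h|*\phi_\sigma)(z)-2c_1\P(|\xi|>cC_0\Lambda)\geq c\,t(P),$$
if $C_0$ is large and then $\sigma_0$ is small. Together with \eqref{eq:count}, this proves (i).

\subsubsection{One cube near the boundary}

Let $P$ meet $B^+$. Let $x_0$ be the point of the graph of $b^\star$ on the vertical line through the centre of $P$, and let $\nu$ be the downward unit normal at $x_0$. Put $\ell(x)=\nu\cdot(x-x_0)/\sigma$. For odd $k$ and $z\in P$, define
$$I_k(z)=\int h(x)\ell(x)^k\phi_\sigma(z-x)\,dx.$$
We claim that, with constants depending on $k$,
\begin{equation}\label{eq:Ik}
I_k(z)\geq c\,t(P)-C\sigma^{s(k+1)}.
\end{equation}
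Write
$$I_k(z)=\int|h||\ell|^k\phi_\sigma(z-\cdot)-2\int_{\{h\ell<0\}}|h||\ell|^k\phi_\sigma(z-\cdot).$$
For small $c$, the slab $\{|\ell|\leq c\}$ covers at most a quarter of $P$. So $|h|\geq t(P)$ and $|\ell|>c$ on at least a quarter of $P$, and the first integral is at least $c\,t(P)$.

If $x\in K$ and $h(x)\ell(x)<0$, then $x$ lies between the graph and its tangent plane at $x_0$. By \eqref{eq:flat}, $x_d$ then ranges over an interval of length at most $C|x'-x_0'|^{1+s}$, and $|\ell(x)|\leq C|x'-x_0'|^{1+s}/\sigma$. So $K$ contributes to the second integral at most
$$C\int_{\R^{d-1}}\left(\frac{|x'-x_0'|^{1+s}}{\sigma}\right)^{k+1}\sigma^{1-d}e^{-|z'-x'|^2/(2\sigma^2)}dx'\leq C\sigma^{s(k+1)}.$$
The complement of $K$ contributes $O(\sigma^{-k}e^{-c/\sigma^2})$. This proves \eqref{eq:Ik}.

Now consider a line $z=z_0+\sigma y\nu$, with $\ell(z_0)=0$ and $y\in\R$. On it, $\phi_\sigma(z-x)=\phi_\sigma(z_0-x)e^{y\ell(x)-y^2/2}$. Differentiating under the integral gives
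\begin{equation}\label{eq:key}
\frac{d^k}{dy^k}\left[e^{y^2/2}u(z)\right]=e^{y^2/2}I_k(z).
\end{equation}

Since $s(k_\star+1)>d/\alpha$, there is, for a large constant $C_2$ and small $\sigma_0$, a least odd $k=k(P)\leq k_\star$ with $t(P)\geq C_2\sigma^{s(k+1)}$. For this $k$, \eqref{eq:Ik} gives $I_k\geq c\,t(P)$ on $P$.

The line meets $P$ in an interval of values of $y$ of length at most $\sqrt d$, on which $|y|\leq C\Lambda$. Cut it into $O(\Lambda)$ intervals of length at most $1/\Lambda$. On each of them $e^{y^2/2}$ varies by a bounded factor. Apply Lemma \ref{lem:vdc} to $e^{y^2/2}u$ on each interval, using \eqref{eq:key}, and integrate over the lines. We obtain
\begin{equation}\label{eq:cube}
Q\{z\in P:|u(z)|\leq\zeta\}\leq C\Lambda\,Q(P)\,\big(1\wedge\zeta/t(P)\big)^{1/k(P)}.
\end{equation}

\subsubsection{Summation over the cubes}

The cubes meeting $B^+$ have total volume at most $C\sigma\Lambda$. If $\alpha=\infty$, then $k(P)=1$ and $t(P)\geq c$, so (ii) follows from \eqref{eq:cube}.

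Let $\alpha<\infty$. Group the cubes according to $k=k(P)$ and to the dyadic number $t$ with $t/2<t(P)\leq t$. There are $O(\Lambda)$ nonempty groups. By \eqref{eq:count}, each has volume at most $C\Lambda(\sigma\wedge t^\alpha)$. We have $t^\alpha\geq c\sigma^d$. If $k\geq3$, the minimality of $k$ also gives $t\leq C\sigma^{s(k-1)}$. Since $k\leq k_\star$, there is therefore a pair $(k,v)\in\AAA$ with $v\asymp\sigma\wedge t^\alpha$. By \eqref{eq:cube}, the group contributes at most
$$C\Lambda^2v\,(1\wedge\zeta v^{-1/\alpha})^{1/k}\leq C\Lambda^2M(\zeta).$$
Summing over the groups proves (ii). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

We use the following standard fact \cite[Lemma 2]{MT}. If a function $F$ satisfies a margin condition with parameter $\alpha$ on a set, then every subset $V$ of it satisfies
\begin{equation}\label{eq:lem2}
Q(V)\leq C\Big(\int_V|F|\Big)^\theta.
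\end{equation}
For $\alpha<\infty$, this follows by optimizing $Q(V)\leq C\zeta^\alpha+\zeta^{-1}\int_V|F|$. For $\alpha=\infty$ it is immediate.

\subsubsection{Ordinary ERM}

Here $H_b=G_b\cap W$. Let $V$ be any of the sets $H_b$, $G_b$ or $K\setminus G_b$. Since $b$ is Lipschitz, $Q(V\Delta(V+x))\leq C|x|$ for all $x$. Hence $|\int_{H_b}(u-h)|\leq C\sigma$.

If $H_{b^\star}$ misclassifies $z\in W$, then $|u(z)|$ is at most $c_1$ times the probability that $z-\sigma\xi$ leaves whichever of $G_{b^\star}$ and $K\setminus G_{b^\star}$ contains $z$. Integrating over $z$ gives $\EE(H_{b^\star})\leq C\sigma$. It follows that
$$\Big|\EE(H_b)-\int_{H_b\Delta H_{b^\star}}|h|\Big|\leq C\sigma.$$
By \eqref{eq:lem2}, $Q(H_b\Delta H_{b^\star})\leq C(\EE(H_b)+\sigma)^\theta$. So \eqref{eq:bern} holds with $w=\delta_\infty$, any $b^\circ\in\NN(w)$ within $w$ of $b^\star$, and $E_0=C(w+\sigma)$.

The sum $\Gamma(\delta_\infty)$ is geometric. Its first term is $\delta_\infty$ and its last term has order $\delta_\alpha^{1+1/\alpha}$. Hence it is $O(\psi_n)$, unless $\rho=1$ and $\alpha<\infty$, in which case it is $O(\psi_n\log n)$. This proves (a).

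\subsubsection{The plug-in rule}

By Lemma \ref{lem:kernel}, the expected loss of the plug-in rule on a set $V\subset W$ is at most
$$\mathcal I(V)=C\int_V|u|e^{-cu^2/\eps^2}.$$
As in \cite{AT}, split $V$ according to $(j-1)\eps<|u|\leq j\eps$, $j\geq1$. Since $M(j\eps)\leq jM(\eps)$, Theorem \ref{thm:margin}(ii) gives
\begin{equation}\label{eq:band}
\mathcal I(B^+)\leq C\Lambda^3\eps M(\eps).
\end{equation}

Suppose that $\alpha=\infty$ and $N>\sigma^{-(d-1-\rho)}$. Note that $d-1-\rho>0$. By Theorem \ref{thm:margin}(i),
$$\mathcal I(W\setminus B)\leq Ce^{-c/\eps^2}\leq CN^{-1-1/(d-1-\rho)}\leq C\sigma\eps^2.$$

Suppose that $\alpha<\infty$ and $\eps^\alpha\leq\sigma$, and put $Y=\sigma^{d/\alpha}/\eps$. Theorem \ref{thm:margin}(i) and the same splitting give $\mathcal I(W\setminus B)\leq C\eps^{1+\alpha}e^{-cY^2}$. If $Y\leq1$, then $(1,\eps^\alpha)\in\AAA$, so $M(\eps)\geq\eps^\alpha$. If $Y>1$, the pair $(1,\sigma^d)$ gives $M(\eps)\geq\eps^\alpha Y^{\alpha-1}$. In both cases $\mathcal I(W\setminus B)\leq C\eps M(\eps)$.

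This proves (b) whenever $\hat G^{\rm gau}$ is the plug-in rule.

\subsubsection{The two-step rule}

Condition on the first half of each sample. The sets \eqref{eq:Hb} satisfy $Q(H_b\Delta H_{b'})\leq2\|b-b'\|_\infty$. Take $w=r\geq\delta_\infty$, choose $b^\circ\in\NN(r)$ within $r$ of $b^\star$, and let $E_0=\EE(H_{b^\circ})$.

By Theorem \ref{thm:margin}(i), $H_{b^\circ}$ can err only at points of $B^+$ where $\hat u$ has the wrong sign. So $\E E_0\leq C\Lambda^3\eps M(\eps)$ by \eqref{eq:band}. Applying \eqref{eq:lem2} to $u$ on $W\setminus B$ gives
$$Q(H\Delta G_\sigma)\leq2r+C\EE(H)^\theta\quad\text{for all }H\subset W.$$
Hence \eqref{eq:bern} holds, and it remains to bound $\Gamma(r)$. We use the identity
$$\sqrt{\sigma^{1-\rho}/n}=\sigma N^{-1/2}\sigma^{(d-1-\rho)/2}.$$

If $\alpha=\infty$, then $J=0$ and $N\leq\sigma^{-(d-1-\rho)}$. Thus $\Gamma(r)\leq C\sigma/N\leq C\sigma\eps^2$.

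If $\alpha<\infty$, then $\eps^\alpha>\sigma$ and $M(\eps)=\sigma$. The sum $\Gamma(r)$ has $O(\Lambda)$ terms, and the largest is the first or the last. The first is at most $C\Lambda\sigma\eps$. If $J\geq1$, then $\sigma\leq\delta_\alpha$ and the last term has order $\delta_\alpha^{1+1/\alpha}$. So $\Gamma(r)\leq C\Lambda^2\Psi_n$. Proposition \ref{prop:erm} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:fixed}}

(a) We claim that there are $k\geq1$ and $m>0$ such that
\begin{equation}\label{eq:nondeg}
\max_{|\beta|\leq k}|\partial^\beta u(z)|\geq m\quad\text{for all }z\in W\text{ and }(f,g)\in\FF(\alpha,\gamma).
\end{equation}
Otherwise there are $h_j$, with boundaries $b_j$, and points $z_j\in W$ such that all derivatives of $h_j*\phi_\sigma$ of order at most $j$ are bounded by $1/j$ at $z_j$. Along a subsequence, $z_j\to z$, $b_j\to b$ uniformly, and $h_j\to h$ weak-$*$ in $L^\infty$, with $\|h\|_1\leq2$. The margin assumption gives
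$$\int_Kh_j\sgn(b_j(x')-x_d)\,dx=\int_K|h_j|\geq c.$$
This bound passes to the limit, so $h\neq0$. But all derivatives of the analytic function $h*\phi_\sigma$ vanish at $z$. Hence $h*\phi_\sigma=0$, and $h=0$ by Fourier transform. This contradiction proves \eqref{eq:nondeg}.

By polarization, at each $z\in W$ we have $|\partial_\nu^ju(z)|\geq c$ for some $j\leq k$ and some unit vector $\nu$. The derivatives of order at most $k+1$ are uniformly bounded, so this persists on a ball of fixed radius. Cover $W$ by boundedly many such balls. On those with $j\geq1$, apply Lemma \ref{lem:vdc} along $\nu$. We get $Q\{z\in W:|u(z)|\leq\zeta\}\leq C\zeta^{1/k}$. The plug-in rule then has risk at most $\mathcal I(W)\leq C\eps^{1+1/k}$, and $\eps^2\asymp\kappa_n$.

(b) Let $H$ be an odd function supported in $[-1,1]$, equal to $2t\sgn(-y)$ on $[-1/2,1/2]$. Choose it on $1/2<|y|\leq1$, with modulus $O(t)$, so that $\int H(y)y^je^{-y^2/(2\sigma^2)}dy=0$ for all $j<k$. This is possible because the odd monomials are linearly independent on $[1/2,1]$. Put $h_0(x)=\1_{[0,1]^{d-1}}(x')H(x_d-1/2)$.

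Fix $t\leq\tau$ so small that $|h_0|\leq p/2$, and let $t_0\leq t$. For large $n$, Proposition \ref{prop:pert} applies with $\alpha=\infty$. As after \eqref{eq:mom}, $|h_0*\phi_\sigma(z)|\leq C|z_d-1/2|^k$ on $W$. Hence $\RR_n(\sigma)\geq ca^{1+1/k}$, and $a^2\asymp\kappa_n$. \hfill$\Box$

\section{Appendix}\label{s:app}

\subsection{Technical lemmas}

The first lemma is the classical one-dimensional sublevel set estimate; see \cite{CCW}.

\begin{lemma}\label{lem:vdc}
Let $k\geq1$. If $F$ is a real $C^k$ function with $|F^{(k)}|\geq m>0$ on an interval $I$, then $\{y\in I:|F(y)|\leq\zeta\}$ has measure at most $C_k(\zeta/m)^{1/k}$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
For Gaussian errors, $n^{-1/d}\leq\sigma\leq1$ and every $z$,
$$\P\big(|\hat u(z)-u(z)|\geq|u(z)|\big)\leq Ce^{-cu(z)^2/\eps^2}.$$
The same holds if $\hat u$ uses only half of each sample.
\end{lemma}

\textsc{Proof.} Let $T=\sigma/\lambda$. The bias is at most $c_1$ times the $L^1$ norm of the function with Fourier transform $e^{-|\omega|^2/2}(1-\widehat{\mathcal K}(\omega/T))$. This transform vanishes for $|\omega|\leq T$, so its Sobolev $H^d$ norm is at most $Ce^{-T^2/4}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the bias is at most $Ce^{-T^2/4}\leq C\eps$.

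The summands of $\hat u(z)$ are bounded by $C\lambda^{-d}$ and have variance at most $C\lambda^{-d}$, and $1/(n\lambda^d)\asymp\eps^2$. Since $|u(z)|\leq c_1$, Bernstein's inequality gives the result when $|u(z)|$ exceeds twice the bound on the bias. Otherwise the result is trivial. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:erm}}

Put $\Delta_n(H)=U_n(H)-\int_Hu$. The observed densities are bounded by $c_1$. By Bernstein's inequality, for fixed $H,H'$ and with probability at least $1-2e^{-x}$,
$$|\Delta_n(H)-\Delta_n(H')|\leq C\left(\sqrt{Q(H\Delta H')\,x/n}+x/n\right).$$
For $b\in\NN(w)$, let $b_0=b$ and choose $b_j\in\NN(w_j)$ within $w_j$ of $b$, for $1\leq j\leq J$. There are at most $\exp(Cw_j^{-\rho})$ pairs $(b_{j-1},b_j)$, and at most $\exp(Cw_J^{-\rho})$ pairs $(b_J,b^\circ)$. Apply the inequality to all of them, with $x$ replaced by $C(1+x)w_j^{-\rho}$ at level $j$. The total probability of failure is at most $Ce^{-x}$.

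Since $w_j\geq\delta_\infty$, we have $w_j^{-\rho}/n\leq\sqrt{w_j^{1-\rho}/n}$. Put $\mu=w_J^{-\rho}/n$. With probability at least $1-Ce^{-x}$, we thus have, for all $b\in\NN(w)$,
$$|\Delta_n(H_b)-\Delta_n(H_{b^\circ})|\leq C(1+x)\Gamma(w)+C\sqrt{(1+x)\,\mu\,Q(H_b\Delta H_{b^\circ})}.$$
By the definition of $\hat b$, $\EE(H_{\hat b})\leq E_0+\Delta_n(H_{\hat b})-\Delta_n(H_{b^\circ})$. Insert \eqref{eq:bern}, and use $\sqrt{w\mu}\leq\Gamma(w)$ and Young's inequality. This gives
$$\EE(H_{\hat b})\leq CE_0+C(1+x)\left(\Gamma(w)+\mu^{1/(2-\theta)}\right).$$
Since $w_J\geq\delta_\alpha$, we have $\mu\leq w_J^{1+2/\alpha}$. This implies $\mu^{1/(2-\theta)}\leq\sqrt{w_J\mu}\leq\Gamma(w)$. Integrating in $x$ finishes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:pert}}

Fix a real function $\Upsilon$ with $\Upsilon(0)=1$ whose Fourier transform is smooth, supported in the unit ball and zero at the origin. Choose $c_5>0$ small and then $R>2c_5$ large, so that
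$$\Upsilon(y)\geq\frac34\quad\text{and}\quad\sum_{j\in\mathbb Z^d\setminus\{0\}}|\Upsilon(y-Rj)|\leq\frac14\qquad\text{for }y\in[-c_5,c_5]^d.$$
In this proof, let $T^2=1+\frac14\log(e+t^2N)$ and $\lambda=\sigma/T$. Let $z_j$ be the points of $(x_*+R\lambda\mathbb Z^d)\cap S$.

Define $\Upsilon^\dagger$ by $\widehat{\Upsilon^\dagger}(\omega)=\widehat\Upsilon(\omega)e^{T^2|\omega|^2/2}$. Then $\int\Upsilon^\dagger=0$ and $\Upsilon^\dagger(\cdot/\lambda)*\phi_\sigma=\Upsilon(\cdot/\lambda)$. Integration by parts gives $|\Upsilon^\dagger(y)|\leq Ce^{T^2}(1+|y|)^{-2d-2}$. For a sign vector $\omega$, put
$$\pi_\omega(x)=a\sum_j\omega_j\Upsilon^\dagger\big((x-z_j)/\lambda\big).$$
Since $z_j\in K$ and $\lambda\leq1$,
$$|\pi_\omega(x)|\leq Cae^{T^2}(1+|x|)^{-d-1}\leq Cc_*\,t\,p(x).$$
The last step uses $\log^{d/4}(e+Y)(e+Y)^{1/4}\leq C\sqrt Y$ for $Y=t^2N\geq\tau^2$. For small $c_*$, the densities $f_\omega=p+h_0+\pi_\omega$ therefore satisfy $(f_\omega,p)\in\FF(\alpha,\gamma)$ and $f_\omega\geq p/4$.

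It follows that $f_\omega*\phi_\sigma(z)\geq c(1+|z|)^{-d-1}$. So changing $\omega_j$ gives a $\chi^2$ divergence of at most
$$Ca^2\int\Upsilon^2\big((z-z_j)/\lambda\big)(1+|z|)^{d+1}dz\leq Ca^2\lambda^d\leq C/n.$$
On $B_j=S\cap(z_j+[-c_5\lambda,c_5\lambda]^d)$ we have $\omega_ju_\omega\geq a(3/4-1/4-1/4)=a/4$. Because $S$ is centred at a lattice point, the disjoint sets $B_j$ cover a fixed fraction of $S$, whatever its side lengths. The result follows from \eqref{eq:assouad}. \hfill$\Box$

\end{document}
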